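# Tight Optimistic Estimates for Representative Subgroups in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative subgroup discovery looks for describable sub-populations that are exceptional in a target variable while mirroring the whole population in a control variable. Branch-and-bound search for such subgroups relies on the tight optimistic estimator of the controlled impact function. For a subgroup of $n$ entities, Kalofolias, Boley and Vreeken compute it in $O(n\log n)$ time when the control has two classes of equal size, and in $O(n^K)$ time for $K$ arbitrary classes.

We compute it exactly in $O(n)$ time for every fixed $K$ and every class distribution. For unbounded $K$ and a population of size $N$, the time is $O(\min\{K^22^{K/2},K^3N\}\,n)$. We also give a $(1-\varepsilon)$-approximation in $O(K^5n/\varepsilon)$ time, and show that no exact algorithm is polynomial in $n$, $K$ and $\log N$ unless P = NP.

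## I. Introduction

Subgroup discovery finds interpretable descriptions of those parts of a dataset in which a target variable behaves unusually. Often the best description merely restates a known influence, or singles out a protected group. Kalofolias, Boley and Vreeken [1] address this with the controlled impact function, which also rewards a subgroup for matching the population on a control variable.

To optimise this function by branch-and-bound, one needs at every search node the best value attained by any subset of the current subgroup. The main result of [1] computes this value in $O(n\log n)$ time, provided that the control is binary and its classes are equally large. For other controls, their method enumerates $O(n^K)$ vectors of class counts.

Most controls are of the other kind. A voting study may control for sixteen states, and a scholarship scheme for several ethnic groups of very different sizes. To use the fast algorithm, one has to merge classes and stratify the data, which changes the question being asked. Both restrictions are left as future work in [1].

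In this paper we remove both restrictions, and the logarithmic factor as well. Our main result is Theorem 5, which gives the first four rows below. The last row is Theorem 6.

| Control variable | Kalofolias et al. [1] | This paper |
|---|---|---|
| Two equal classes | $O(n\log n)$ | $O(n)$ |
| Fixed $K$, any class sizes | $O(n^K)$ | $O(n)$ |
| $K$ equal classes | $O(n^K)$ | $O(K^2n)$ |
| Any $K$, any class sizes | $O(n^K)$ | $O(\min\{K^22^{K/2},K^3N\}\,n)$ |
| The same, within a factor $1-\varepsilon$ | not treated | $O(K^5n/\varepsilon)$ |

The idea is to fix the size of the subset, which gives each class a quota. Apart from one entity per class, the search then depends on a single integer: the number of selected entities beyond the quotas. We show that this integer can be optimised locally, and that its optimum moves by only $O(Kn)$ in total as the size runs from $1$ to $n$.

## II. Preliminaries

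We first recall the objective of [1] and the role of its estimator.

### A. Representative subgroups

A **population** $P$ consists of $N$ entities, with a non-constant **target** $y:P\to\mathbb R$ and a **control** $c:P\to\{1,\dots,K\}$, where $K\ge2$. Class $k$ makes up a fraction $p_k>0$ of $P$, and $n_k(R)$ is its count in a set $R$. The **weight** of an entity is $w(e)=y(e)-\bar y_P$, where $\bar y_P$ is the population mean. We write $S(R)=\sum_{e\in R}w(e)$ and $x^+=\max\{x,0\}$.

For a non-empty $R$ of size $m$, the total variation distance between its class distribution and that of $P$ is
$$d(R)=\frac1m\sum_k\big(n_k(R)-mp_k\big)^+=\frac1m\sum_k\big(mp_k-n_k(R)\big)^+ .$$
Its largest value is $\delta=1-p_{\min}$, attained by a singleton from a rarest class. With $\nu=N\max_{e\in P}w(e)$, the **controlled impact function** is
$$f(R)=\left(\frac{S(R)^+}{\nu}\right)^{1-\gamma}\left(1-\frac{d(R)}{\delta}\right)^{\gamma}. \tag{1}$$
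Sets with a below-average target thus have value zero. The case $\gamma=0$ is solved by taking all entities of positive weight, so we assume $0<\gamma<1$.

The second factor is printed in [1] with $d-\delta$ in place of $d$, which conflicts with its stated range and with its later use. Theorem 5 covers that reading too: it amounts to doubling $\delta$, and the proof needs only $0<\delta\le2$.

### B. Branch and bound with optimistic estimators

A **refinement** of a subgroup $Q\subseteq P$ is a non-empty subset of $Q$. Branch-and-bound discards $Q$ when an upper bound on the value of its refinements falls below the best value found so far. The smallest such bound is the **tight optimistic estimator** [2],
$$\hat f(Q)=\max_{\emptyset\ne R\subseteq Q}f(R).$$

Throughout, $n=|Q|$. As in [1], the population is sorted once, so that $Q$ arrives in order of decreasing target, with ties broken in a fixed way. Arithmetic operations and comparisons of objective values take constant time.

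## III. Tight Estimates for Arbitrary Controls

Fix a subgroup $Q$. The **rank** of an entity is its position among the entities of its class in $Q$, with rank 1 the heaviest. A **top set** is a refinement that contains an initial segment of ranks from each class.

### A. Free, boundary and surplus entities

For a size $m$, give the entity $e$ of class $k$ and rank $i$ the **cost**
$$\phi_m(e)=\min\{1,(i-mp_k)^+\}.$$
We call $e$ **free** if $i\le mp_k$, **surplus** if $i\ge mp_k+1$, and **boundary** otherwise. Free entities cost 0, surplus entities cost 1, and each class has at most one boundary entity. For example, if $mp_k=1.5$, the costs in class $k$ are $0,\frac12,1,1,\dots$

For a refinement $R$ of size $m$, define its **slack** and its **surrogate value** by
$$C_m(R)=\delta m-\sum_{e\in R}\phi_m(e),\qquad F(R)=\left(\frac{S(R)^+}{\nu}\right)^{1-\gamma}\left(\frac{C_m(R)^+}{\delta m}\right)^{\gamma}.$$

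**Proposition 1.** *Every refinement satisfies $F(R)\le f(R)$, with equality for top sets. Some top set maximises $f$, and hence $\hat f(Q)=\max_RF(R)$.*

*Proof.* The costs of ranks $1,\dots,I$ in class $k$ sum to $(I-mp_k)^+$, and costs are non-decreasing in the rank. So the total cost of $R$ is at least $m\,d(R)$, with equality for top sets. Replacing $R$ by the top set with the same class counts preserves $d$ and does not decrease $S$, as observed in [1, Prop. 1]. ∎

If $R$ has $s$ surplus entities, then
$$\delta m-s-K\le C_m(R)\le\delta m-s. \tag{2}$$
Also, when $m$ changes by one, at most one entity per class gains or loses the status free. The same holds for the status surplus.

### B. Searching along the surplus count

For a fixed size we have to maximise $(S^+)^{1-\gamma}(C^+)^\gamma$. This function is flat where it vanishes, which would stall a local search. We therefore extend the logarithm to all reals, with values in $\mathbb R^3$ ordered lexicographically:
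$$L(x)=\begin{cases}(0,0,\log x)&x>0,\\(-x^2,-1,0)&x\le0,\end{cases}\qquad h(S,C)=(1-\gamma)L(S)+\gamma L(C).$$

The **score** of a refinement of size $m$ is $h(R)=h(S(R),C_m(R))$. Pairs with $S,C>0$ score higher than all other pairs, and are ordered among themselves by $S^{1-\gamma}C^\gamma$. Hence a set of highest score maximises $F$ among the sets of its size. We call such a set **optimal for size $m$**.

Exchanging a free entity for a surplus entity lowers the slack by exactly one. The next lemma describes what happens when two sets make opposite exchanges (see Appendix A for the proof).

**Lemma 2.** *The function $L$ is strictly increasing, and for each $\lambda>0$ the increment $L(x+\lambda)-L(x)$ is strictly decreasing in $x$. If $C'\le C-1$, then for all real $S,S',\lambda$ at least one of the following holds:*

- *(a) $h(S'-\lambda,C'+1)>h(S',C')$;*
- *(b) $S+\lambda>S'$;*
- *(c) $h(S+\lambda,C-1)+h(S'-\lambda,C'+1)\ge h(S,C)+h(S',C')$, with strict inequality if $C'<C-1$.*

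**Definition 1 (Surplus profile).** Let $V_m(s)$ be the highest score of a refinement of size $m$ with exactly $s$ surplus entities, and $-\infty$ if there is none.

Although the profile maximises over all choices of boundary entities, its maximum can be recognised locally (Appendix B).

**Proposition 3.** *If $V_m(s)>-\infty$ and $V_m(s)\ge V_m(s')$ whenever $|s'-s|\le K$, then $s$ maximises $V_m$.*

The key step is to relate different sizes. Let $n_+$ be the number of entities of positive weight in $Q$. As the size moves towards $n_+$, the optimal surplus count can only rise slowly (Appendix C).

**Proposition 4.** *Let $s_m$ be any maximiser of $V_m$, for $m=1,\dots,n$. If $m'=m+1\le n_+$ or $m'=m-1\ge n_+$, then*
$$s_{m'}\le s_m+2K+1.$$
*Consequently, $\sum_{m=2}^n|s_m-s_{m-1}|=O(Kn)$.*

### C. A linear-time algorithm

Algorithm 1 looks for each $s_m$ in a window around $s_{m-1}$. It doubles the window until Proposition 3 certifies the result.

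**Algorithm 1:** Tight optimistic estimator

```
Input:  subgroup Q sorted by target, class probabilities p
Output: the tight optimistic estimator of Q
 1  s[0] ← 0;  best ← 0
 2  for m = 1, …, n do
 3      update the free and surplus lists; build the boundary table
 4      ρ ← K
 5      repeat
 6          ρ ← 2ρ
 7          s[m] ← the maximiser of V_m over |s − s[m−1]| ≤ ρ
                   that is nearest to s[m−1]
 8      until V_m(s[m]) > −∞ and |s[m] − s[m−1]| ≤ ρ − K
 9      best ← max{best, F(R)}, where R attains V_m(s[m])
10  return best
```

The two lists in line 3 hold the free and the surplus entities in order of decreasing weight. Let $\Sigma_{\rm f}(i)$ and $\Sigma_{\rm s}(i)$ be the total weights of their first $i$ entries.

The **boundary table** has an entry $(j,\varphi,\omega)$ for each cardinality $j$ and total cost $\varphi$ attained by a set of boundary entities. Here $\omega$ is the greatest weight of such a set. Since $h$ increases with the weight, line 7 can use
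$$V_m(s)=\max_{(j,\varphi,\omega)}h\big(\omega+\Sigma_{\rm f}(m-s-j)+\Sigma_{\rm s}(s),\ \delta m-s-\varphi\big), \tag{3}$$
where the maximum is over the entries for which both prefixes exist.

**Theorem 5.** *For every $K\ge2$ and every class distribution, $\hat f(Q)$ and a refinement attaining it can be computed in time*
$$O\big(\min\{K^22^{K/2},\,K^3N\}\cdot n\big).$$
*In particular, the time is $O(n)$ for fixed $K$. If all classes of $P$ have the same size, it is $O(K^2n)$.*

*Proof.* On leaving the inner loop, $s_m$ is at least as good as every point within distance $K$. It therefore maximises $V_m$ by Proposition 3, and the output is correct by Proposition 1. An optimal refinement is recovered by rebuilding the lists and the table for the best size. It remains to bound the time.

*Number of evaluations.* The loop stops once the window contains a maximiser at distance at most $\rho-K$ from $s_{m-1}$. The final radius is thus at most $2(K+|s_m-s_{m-1}|)$. By Proposition 4, all radii together sum to $O(Kn)$, so we evaluate (3) $O(Kn)$ times.

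*Prefix sums.* The lists need not be stored, because each meets every class in an interval of ranks. For each list we keep one prefix, represented by its $K$ rank intervals and its weight. Lengthening or shortening it by one entity takes $O(K)$ time.

After size $m$, we leave the surplus prefix at length $s_m$ and the free prefix at a length in $[m-s_m-K,\,m-s_m]$. On passing to $m+1$, at most $K$ entities join the free list and at most $K$ leave the surplus list. A joining entity is added to the prefix if it precedes the last entry of the prefix, and a leaving entity is removed if present. All lengths needed for a window of radius $\rho$ are then within $O(\rho)$ of the stored ones. Tabulating their sums takes $O(K\rho)$ time, which gives $O(K^2n)$ overall.

*The table.* Keep the entries of each cardinality sorted by cost, and insert the boundary entities one at a time. An insertion merges the entries of cardinality $j$ with the shifted entries of cardinality $j-1$, keeping the greatest weight for each cost. If $\tau\ge K$ bounds the size of the table, building it takes $O(K\tau)$ time and evaluating (3) takes $O(\tau)$. The whole algorithm therefore runs in time
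$$O(K\tau n). \tag{4}$$
Costs are multiples of $1/N$, so we may take $\tau=(K+1)(KN+1)$. With equal class sizes, all boundary entities have the same cost, and $\tau=K+1$ suffices.

*The bound $K^22^{K/2}$.* Split the boundary entities into two halves and build a table of size $O(2^{K/2})$ for each. Within each cardinality, delete every entry that is no heavier than a cheaper one. Weights and costs then increase together.

Fix $s$ and a cardinality in each half. The scores of the combined entries form a matrix
$$X_{ab}=(1-\gamma)L(S_0+\omega_a+\omega'_b)+\gamma L(C_0-\varphi_a-\varphi'_b),$$
where $S_0$ and $C_0$ do not depend on $a,b$. Since $L$ has decreasing increments,
$$X_{ab}+X_{a'b'}\le X_{ab'}+X_{a'b}\qquad(a<a',\ b<b').$$
After reversing the columns, $X$ is therefore totally monotone. The row maxima of such a matrix can be found with a number of comparisons linear in the number of rows plus columns [3]. Summing over all pairs of cardinalities, one evaluation of $V_m$ takes $O(K2^{K/2})$ time, and the bound follows. ∎

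### D. Approximation for many classes

Propositions 3 and 4 use no property of the boundary costs except that they lie in $[0,1]$. We may therefore round these costs to shrink the table (Appendix D).

**Theorem 6.** *For every $\varepsilon\in(0,1)$, a refinement $R$ with $f(R)\ge(1-\varepsilon)\hat f(Q)$ can be found in $O(K^5n/\varepsilon)$ time.*

The number $f(R)/(1-\varepsilon)$ is then a valid optimistic estimator, so branch-and-bound with it still returns an optimal subgroup.

### E. Limits of exact computation

When $K$ is large, the exact bound in Theorem 5 depends on $N$ and can reach $K^3N^2$. The next result concerns both features (Appendices E and F). It holds even if $\hat f(Q)$ is required only to $O(\log N)$ bits.

**Theorem 7.** *Fix a rational $\gamma\in(0,1)$, and consider integer targets of $O(\log N)$ bits.*

*(i) Computing $\hat f(Q)$ is NP-hard when $Q$ is listed explicitly and the class sizes, mean target and maximum target of $P$ are given in binary.*

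*(ii) Suppose that $\hat f(Q)$ can be computed in $O(K^\beta N^{2-\varepsilon})$ time, for constants $\beta \ge 0$ and $\varepsilon\in(0,1)$. Then for every $r\ge2$ and every sufficiently large fixed $g$, a $g$-clique in an $r$-uniform hypergraph on $v$ vertices can be detected in $O(v^{(1-\varepsilon/4)g})$ time.*

In (ii), the saving $\varepsilon/4$ is independent of $r$. Hyperclique detection has recently been improved to $O(v^{(1-\varepsilon_r)g})$ time, with a saving that depends on $r$ [4]; see also [5], [6]. We know of no algorithm with a uniform saving. Given this progress, however, we present (ii) only as an implication, and do not claim that quadratic time is necessary.

## IV. Related Work

The closest work is that of Kalofolias et al. [1], from which we take the objective and the reduction to top sets. Representative subgroups are also treated in Kalofolias's dissertation [7], whose full text we could not consult. To our knowledge, no linear-time algorithm was known even for two balanced classes, and no near-linear one for three or more classes.

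Tight estimators were introduced by Grosskreutz et al. [2] and developed for numeric targets by Lemmerich et al. [8]. Boley et al. [9] reach linear time for dispersion-corrected objectives by showing that the optimal size changes by at most three between consecutive medians. Proposition 4 follows their plan of tracking an optimum along a parameter. Our bound is one-sided, and the linear time comes from amortisation.

Outside pattern mining, Lang and Skowron [10] study committees of a given size that match prescribed proportions. For a fixed size, our problem is an instance of nonlinear matroid optimisation with small integer weights [11]. Polynomial time by itself is therefore unsurprising: a direct dynamic program over cardinality and cost takes $O(n^4N)$ time. The contribution of Theorem 5 is the linear dependence on $n$.

Our exchange arguments are in the style of Gabow and Tarjan [12] and of discrete convex analysis [13]. The merging of knapsack lists is due to Nemhauser and Ullmann [14], splitting into halves to Horowitz and Sahni [15], and rounding for approximation to Ibarra and Kim [16]. In the hardness proof, distinct prime denominators are used as by Wojtczak [17]. The encoding of consistent choices as a subset sum follows Abboud et al. [18], and the use of squares to test equality follows [19].

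## V. Discussion

For a fixed number of classes, the tight estimator now has the same asymptotic cost as evaluating $f(Q)$ itself. The data need not be stratified. Several controls can be handled jointly by treating their observed combinations as classes.

Our results are theoretical, and we have not implemented the algorithms. The polynomial factors in $K$ are unlikely to be optimal. The bounds concern a single search node, and the number of nodes can still be exponential. Finally, the method relies on total variation giving all but $K$ entities a cost of 0 or 1. Other divergences would need a different argument.

## VI. Conclusion

The tight optimistic estimator of the controlled impact function can be computed in linear time for any fixed number of control classes of any sizes. When the number of classes grows, exact computation remains polynomial in the population size, and approximation remains linear in the subgroup size.

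## Appendix

### A. Proof of Lemma 2: opposite exchanges

That $L$ is strictly increasing is immediate. The first coordinate of $L(x+\lambda)-L(x)$ is strictly decreasing on $(-\infty,0]$ and zero on $[0,\infty)$. The second coordinate is 1 at $x=0$ and 0 for $x>0$. For $x>0$ the third is $\log(1+\lambda/x)$, which is strictly decreasing. So the increment is strictly decreasing in the lexicographic order.

If $\lambda\le0$, then (a) holds by monotonicity. If $\lambda>0$ and (b) fails, then $S\le S'-\lambda$. Together with $C'\le C-1$, this gives
$$L(S+\lambda)-L(S)\ge L(S')-L(S'-\lambda),\qquad L(C'+1)-L(C')\ge L(C)-L(C-1).$$
The second inequality is strict if $C'<C-1$. Their weighted sum is (c). ∎

### B. Proof of Proposition 3: local maxima are global

Let $R$ attain $V_m(s)$, and suppose that some set of size $m$ scores higher. Among all such sets choose $R^*$ with surplus count $s^*$ nearest to $s$. Then $|s^*-s|\ge K+1$.

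Name the two sets $X$ and $Y$ so that their surplus counts satisfy $s_Y\ge s_X+K+1$. There is a surplus entity $e'\in Y\setminus X$. The set $X$ has at least $m-s_X-K$ free entities, while $Y$ has at most $m-s_Y$, so there is also a free entity $e\in X\setminus Y$. By (2), $C_m(Y)\le C_m(X)-1$.

Put $X_1=X-e+e'$ and $Y_1=Y-e'+e$. Their surplus counts lie strictly between $s$ and $s^*$. By the choice of $R^*$,
$$h(X_1),\,h(Y_1)\le h(R)=\min\{h(X),h(Y)\}<\max\{h(X),h(Y)\}. \tag{5}$$

Apply Lemma 2 with $\lambda=w(e')-w(e)$, taking $(S,C)$ from $X$ and $(S',C')$ from $Y$. Case (a) gives $h(Y_1)>h(Y)$. In case (b), $X_1$ is heavier than $Y$ and has at least as much slack, so $h(X_1)>h(Y)$. Case (c) gives $h(X_1)+h(Y_1)\ge h(X)+h(Y)$. Each contradicts (5). ∎

### C. Proof of Proposition 4: movement of the optimum

Let $R$ and $R'$ be optimal for sizes $m$ and $m'$, with surplus counts $s=s_m$ and $s'=s_{m'}$. Denote their weights and slacks by $(S,C)$ and $(S',C')$. Suppose that $s'\ge s+2K+2$.

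At least $s'-K>s$ entities of $R'$ are surplus at both sizes, so one of them, $e'$, is not in $R$. At least $m-s-2K$ entities of $R$ are free at both sizes, whereas $R'$ has at most $m'-s'<m-s-2K$ such entities. So one of them, $e$, is not in $R'$. By (2) and $\delta\le2$,
$$C-C'\ge s'-s-K-\delta\ge K>1 .$$

Put $\lambda=w(e')-w(e)$. The set $X=R-e+e'$ has size $m$, weight $S+\lambda$ and slack $C-1$. The set $R'-e'+e$ has size $m'$, weight $S'-\lambda$ and slack $C'+1$. Since $R$ and $R'$ are optimal, cases (a) and (c) of Lemma 2 are impossible. Hence $S(X)>S'$.

If $m'=m+1\le n_+$, then $X$ misses an entity of positive weight, and we add it. If $m'=m-1\ge n_+$, then $X$ contains an entity of non-positive weight, and we remove it. In both cases we obtain a set $X'$ of size $m'$ with $S(X')>S'$.

At size $m$, the set $X$ has $s+1$ surplus entities. So at size $m'$, the set $X'$ has at most $s+K+2$. By (2),
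$$C_{m'}(X')\ge\delta m'-s-2K-2\ge\delta m'-s'\ge C'.$$
Thus $X'$ scores higher than $R'$, a contradiction.

For the last claim, note that $0\le s_m\le n$. On the range $m\le n_+$, each step rises by at most $2K+1$, and the total fall exceeds the total rise by at most $n$. The same argument applies to the range $m\ge n_+$, read backwards. ∎

### D. Proof of Theorem 6: rounding the boundary costs

For each class $l$, let $Q_l$ consist of the entities of $Q$ whose class $k$ has $p_k\le p_l$, and put $u_m=\min\{1,mp_l\}$. A boundary entity of $Q_l$ with class $k$ and rank $i$ satisfies
$$1-\phi_m(e)=mp_k-(i-1)\le u_m.$$
Round $1-\phi_m(e)$ down to a multiple of $\varepsilon u_m/K$, and run Algorithm 1 on $Q_l$ with these costs.

The costs stay in $[0,1]$, so the algorithm maximises the rounded surrogate value. Each slack decreases by an amount between 0 and $\varepsilon u_m$. In particular, the rounded surrogate value is at most $f$. For each cardinality there are at most $K^2/\varepsilon+1$ total costs, so by (4) a run takes $O(K^4n/\varepsilon)$ time.

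Return the best set among the $K$ outputs and the $n$ top sets that lie within a single class. The total time is $O(K^5n/\varepsilon)$.

To prove the guarantee, let $R$ be a top set of size $m$ that maximises $f$. We may assume that $f(R)>0$ and that $R$ meets at least two classes. Let $l$ be a class of greatest probability among those it meets, so that $R\subseteq Q_l$. We have
$$C_m(R)=\sum_k\min\{n_k(R),mp_k\}-mp_{\min}.$$

Some class $k$ has $n_k(R)\ge mp_k$. If $k\ne l$, the terms for $k$ and $l$ give $C_m(R)\ge u_m$. If $k=l$, the terms for $l$ and any other class in $R$ give
$$C_m(R)\ge mp_l+\min\{1,mp_{\min}\}-mp_{\min}\ge u_m.$$
The rounded slack of $R$ is therefore at least $(1-\varepsilon)C_m(R)$. So the run for $l$ returns a set of value at least $(1-\varepsilon)^\gamma f(R)\ge(1-\varepsilon)\hat f(Q)$. ∎

### E. Embedding sums of fractions

Both parts of Theorem 7 rest on the following construction. We write $x(A)=\sum_{j\in A}x_j$.

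**Lemma 8.** *Let $x_j=b_j/q_j$ for $j=1,\dots,J$, with integers $1\le b_j,q_j\le U$. Let $t\le\sum_jx_j$ and $M$ be positive integers. Put $H=4(J+1)$, and let $\pi\ge2H^2MU$ be an integer coprime to every $q_j$.*

*There is an instance with $N=H\pi$, $K=2J+3$, $n\le2HM$ and integer targets of $O(\log N)$ bits, in which $O(\log N)$ bits of $\hat f(Q)$ distinguish these cases:*

- *Yes: some $A$ has $x(A)=t$ and $\operatorname{lcm}\{q_j:j\in A\}\le M$.*
- *No: no $A$ has $x(A)=t$.*

*The input of Theorem 7(i) can be built in time polynomial in $J$, $M$ and $\log N$. The whole population can be built in $N\log^{O(1)}N$ time.*

*Proof. Classes.* Choose $a_j\in\{0,\dots,q_j-1\}$ such that $N_j=(a_j\pi+b_j)/q_j$ is an integer. Then $0<N_j<\pi$. Create classes $j^+$ and $j^-$ of sizes $N_j$ and $\pi-N_j$, and a class $0$ of size $\pi$. These *active* classes contain $N/4$ entities in total. Add a *filler* class of size $N/4$ and an *absent* class of size $N/2$.

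The subgroup $Q$ contains $\lceil HMp_k\rceil\le M$ entities of each active class $k$, and $HM$ filler entities.

*Weights.* Put $\eta_{j^+}=\eta_{j^-}=\eta_j=x_j/N$, $\eta_0=1/(4HM)$ and $E=\sum_{j\ge1}\eta_j$. All $\eta_k$ are at least $N^{-2}$. For $m\le2HM$, the choice of $\pi$ gives
$$m\eta_j\le\frac1{3q_j}\ \ (j\ge1),\qquad m\eta_0\le\frac12,\qquad 2E\le\frac{\eta_0}{H}. \tag{6}$$

Define $\Lambda$ by $\gamma\Lambda=\delta-\frac12-\frac tN$. Since $\delta\ge\frac34$ and $t/N\le E\le\frac18$, we have $\frac18\le\gamma\Lambda\le\frac12$.

From now on, sums over $k$ run over the active classes. Let $\theta=\sum_k\eta_kp_k$. In $Q$, entities of an active class $k$ get weight $\theta-\eta_k$, and filler entities get weight $\theta$. One filler entity gets an additional bonus
$$S_0=(1-\gamma)\Lambda+E-t/N>0.$$

*An upper bound.* Up to a known factor, $f(R)$ equals $(S(R)^+)^{1-\gamma}G(R)^\gamma$, where $G(R)=\delta-d(R)$. For $|R|=m$ and $z_k=mp_k-n_k(R)$, we have
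$$S(R)\le\bar S:=S_0+\sum_k\eta_kz_k,\qquad G(R)\le\bar G:=\delta-\frac12-\frac1m\sum_kz_k^+ .$$
Both are equalities if $R$ contains the bonus entity and at least $m/4$ filler entities. Adding the two bounds gives
$$\bar S+\bar G=\Lambda+E+\sum_k\psi_k(z_k),\qquad\psi_k(z):=\eta_kz-\frac{z^+}m\le-\eta_k|z|.$$

If $H\nmid m$, then $|z_0|\ge1/H$, and (6) gives $\bar S+\bar G\le\Lambda-E$.

Now let $m=H\mu$, so that $z_0$ is an integer. Put $\xi_j=\{\mu a_j/q_j\}+m\eta_j\in(0,1)$, where braces denote the fractional part. Since $mp_{j^+}=\mu a_j/q_j+m\eta_j$ and $mp_{j^-}=\mu-mp_{j^+}$, there are integers $u_j,u_j'$ with
$$z_{j^+}=\xi_j-1+u_j,\qquad z_{j^-}=u'_j-\xi_j.$$
Then
$$\psi_{j^+}(z_{j^+})+\psi_{j^-}(z_{j^-})+\eta_j=\Big[\eta_ju_j-\frac{(\xi_j-1+u_j)^+}m\Big]+\Big[\eta_ju_j'-\frac{(u_j'-\xi_j)^+}m\Big].$$

Each bracket is 0 when its integer is 0, and at most $-\eta_j$ when its integer is negative. At $u_j=1$, the first bracket is $-\{\mu a_j/q_j\}/m$, which is 0 or at most $-\eta_j$ by (6). At $u_j'=1$, the second is at most $-\eta_j$, because $1-\xi_j\ge1/q_j-m\eta_j\ge2m\eta_j$. Each further unit lowers a bracket by $1/m-\eta_j\ge\eta_j$.

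Call $R$ *regular* if $H\mid m$, $z_0=0$, all $u_j'=0$, and for each $j$ either $u_j=0$, or $u_j=1$ and $\xi_j=m\eta_j$. We have shown that every other $R$ satisfies $\bar S+\bar G\le\Lambda-N^{-2}$.

For a regular $R$, let $A=\{j:u_j=1\}$ and $\zeta=(x(A)-t)/N$. Then
$$\bar S=(1-\gamma)\Lambda+\zeta,\qquad\bar G=\gamma\Lambda-\zeta. \tag{7}$$
For $j\in A$ we have $mx_j=Nz_{j^+}\in\mathbb Z$. Hence $\zeta=0$ or $|\zeta|\ge1/(mN)\ge N^{-2}$.

*The No case.* Let $\Theta=(1-\gamma)^{1-\gamma}\gamma^\gamma\Lambda$, and consider any $R$ of positive value, so that $\bar S,\bar G>0$. If $R$ is not regular, the weighted AM–GM inequality gives
$$\bar S^{1-\gamma}\bar G^\gamma\le\Theta\,(1-N^{-2}/\Lambda).$$
If $R$ is regular, consider $\log(\bar S^{1-\gamma}\bar G^\gamma)$ as a function of $\zeta$ through (7). It has its maximum $\log\Theta$ at 0, and its second derivative is at most $-\Lambda^{-2}$. Since $|\zeta|\ge N^{-2}$, the value is at most $\Theta\exp(-N^{-4}/(2\Lambda^2))$. So the maximum over all $R$ is at most $\Theta-\Omega(N^{-4})$, with a constant depending only on $\gamma$.

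*The Yes case.* Let $\mu=\operatorname{lcm}\{q_j:j\in A\}$ and $m=H\mu$. Choose the active counts of the regular set with index set $A$. Each is $\lfloor mp_k\rfloor$ or $\lceil mp_k\rceil$, so these entities exist in $Q$. They number at most $(2J+1)\mu\le m/2$. Complete the set with filler entities, including the bonus entity. By (7), its value is exactly $\Theta$.

*Integer targets.* Approximate the weights by multiples of $N^{-\kappa}$, with error at most $N^{-\kappa}$. This changes every value by at most $N^{(1-\kappa)(1-\gamma)}$, which preserves the gap for a large integer $\kappa=\kappa(\gamma)$. Scale by $N^\kappa$ to obtain the targets in $Q$. Outside $Q$, set every target to zero, except for one entity of the absent class, whose target makes the population mean zero. ∎

### F. Proof of Theorem 7: hardness

For (i), reduce from Subset Sum by applying Lemma 8 with all $q_j=1$, $M=1$ and $\pi=2H^2U$. Here and below, an instance with $t>\sum_jx_j$ is rejected directly.

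For (ii), fix $g\ge r$, and put $B=\lceil\sqrt v\rceil$ and $\Delta=\binom{g-1}{r-1}$. Constants may depend on $g$ and $r$. Take the first $gB$ primes above $\Delta B$, all of size $O(B\log B)$. Give $B$ of them to each of the $g$ positions of the clique. At each position, name the vertices by distinct pairs $(q,a)$, where $q$ is one of its primes and $1\le a\le B$.

*The fractions.* Create $T=g+\binom gr$ slots, numbered from 0: one for each position and one for each $r$-set of positions.

- A position slot has one item for each vertex $(q,a)$, with *payload* $-\Delta(a/q+a^2)$.
- An $r$-set slot has one item for each assignment $(q_i,a_i)_i$ of vertices to its positions that forms an edge. Its payload is $\sum_i(a_i/q_i+a_i^2)$.

Payloads have absolute value at most $Z=2(\Delta+r)B^2$. Put $\Gamma=T+1$ and $W=\Gamma Z$. An item in slot $\ell$ is the fraction $W(\Gamma^T+\Gamma^\ell)$ plus its payload, and the target is $t=W\sum_\ell(\Gamma^T+\Gamma^\ell)$.

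*Correctness.* A clique selects one item per slot, with total payload zero. The denominators of these items divide a product of $g$ primes. So we are in the Yes case for a suitable $M=O(B^{g+1})$.

Conversely, suppose that $x(A)=t$. Every item is at least $W\Gamma^T$ and $t<W\Gamma^{T+1}$, so $|A|\le T$. The total payload is then a multiple of $W$ of absolute value less than $W$, and hence zero. Comparing digits in base $\Gamma$ shows that $A$ has exactly one item from each slot.

Let $\sigma_q$ be the signed sum of the numerators over the prime $q$ in the chosen payloads. Since $\sum_q\sigma_q/q$ is an integer, $q$ divides $\sigma_q$. Since $|\sigma_q|\le\Delta B<q$, every $\sigma_q$ is zero.

Consider a position whose own slot chose $(q,a)$. Its other primes can only have positive numerators, so they do not occur. All $\Delta$ chosen edges through this position therefore use $q$, with numerators satisfying $\sum_ia_i=\Delta a$. The squares at this position contribute
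$$\sum_ia_i^2-\Delta a^2=\sum_i(a_i-a)^2.$$
These contributions are non-negative and sum to zero over all positions. Hence all choices agree, and the $g$ chosen vertices form a clique.

*Running time.* We have $J=O(B^{2r})$ and $U=O(B^{r+3})$. Choose a prime $\pi\in[2H^2MU,\,4H^2MU]$ by sieving. Then $N=O(B^{g+7r+4})$ and $K=O(B^{2r})$. The construction and the assumed algorithm together take time
$$O\big(B^{(2-\varepsilon)g+14r+8+2r\beta}\big).$$
For $g\ge2(14r+8+2r\beta)/\varepsilon$, this is $O(B^{(2-\varepsilon/2)g})=O(v^{(1-\varepsilon/4)g})$. ∎
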